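# Noiseless Global Optimization at the Price of One Hessian: Squared Exponential Kernels with an Unknown Bounded Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware Bayesian optimization (BO) may spend order $d^2$ evaluations to learn one Newton step in $d$ dimensions. We show that, in a natural noiseless setting, this budget pays for a global solution. The objective lies in the unit ball of the reproducing kernel Hilbert space of a squared exponential kernel whose metric (length-scales, rotation and rank) is unknown. The domain is a cube of radius at most $R$ in that metric. For fixed $R$ and $\varepsilon$, a randomized algorithm finds, with high probability, an $\varepsilon$-global minimizer and a uniformly $\varepsilon$-accurate surrogate. It uses one finite-difference Hessian, costing $(d+1)(d+2)/2$ evaluations, and $O(d\log^2 d)$ further evaluations. This order is optimal: at a small constant accuracy, every adaptive randomized optimizer needs $\Omega(d^2)$ evaluations. For learning the surrogate, even the leading constant $1/2$ is optimal as $\varepsilon\to0$. If the metric is known to be diagonal, $O(d\log^2 d)$ evaluations suffice. The upper bounds count exact evaluations only. Their constants are large, and the algorithm's running time is exponential in $d$.

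## 1 INTRODUCTION

Bayesian optimization (BO) is used when function evaluations are the scarce resource. In high dimensions, many methods give up global optimality and spend their evaluations on local derivatives. NeST-BO (Tang et al., 2025) takes this approach to second order. Its authors prove that $d^2+d+1$ noiseless evaluations can drive the posterior uncertainty of a gradient and Hessian to zero, and they obtain a local convergence guarantee.

That analysis treats the kernel as given. The experiments, however, fit the length-scales of a squared exponential (SE) kernel, and a subspace heuristic handles unknown active directions while avoiding the full Hessian. This leaves two questions. When the geometry of the objective is unknown, how much can one Hessian buy? And can its quadratic cost be avoided?

We answer both for the SE kernel with exact evaluations. Besides the usual bound on the norm of the objective, we assume only that the domain has bounded radius in the kernel's unknown metric. This covers length-scales of order $\sqrt d$, as recommended by Hvarfner et al. (2024), as well as objectives with a few active variables and suitably scaled active subspaces of any dimension and orientation. The objective need not be convex or have low effective dimension.

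The main idea is to use the Hessian as a measurement of the kernel. At any point where the objective is not close to zero, the Hessian determines the metric up to a dimension-free error in a weighted Frobenius norm. After this is divided out, the rest of the objective can be learned on the whole cube at nearly linear cost.

For fixed radius and accuracy, our contributions are:

- **An upper bound.** Global optimization and uniform approximation take at most $(d+1)(d+2)/2+O(d\log^2d)$ randomized exact evaluations. For large $d$, this is less than the single batch analyzed by Tang et al.
- **A matching lower bound.** At a small constant accuracy, every adaptive randomized optimizer needs $\Omega(d^2)$ evaluations. Uniform approximation to accuracy $\varepsilon$ needs $(1/2-O(\varepsilon))d^2$.
- **A separation between length-scales and rotations.** If the unknown metric is diagonal, $O(d\log^2d)$ evaluations suffice, which is optimal up to the logarithms.

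These results concern evaluation complexity. They are not guarantees for NeST-BO itself.

## 2 RELATED WORK

**Local BO.** Wu et al. (2023) prove convergence of gradient-based local BO to stationary points, and Tang et al. (2025) add curvature. Both analyses assume a known kernel and give local conclusions.

**Unknown subspaces and hyperparameters.** Random embeddings (Wang et al., 2016; Papenmeier et al., 2022) and subspace learning (Djolonga et al., 2013; Cartis et al., 2024) rely on low effective dimension. Letham et al. (2020) fit a full metric inside an embedding. Berkenkamp et al. (2019) obtain no-regret guarantees by gradually shrinking unknown length-scales. We allow full-rank metrics and determine the dependence on $d$.

**Uniform approximation.** For a known kernel, eigenvalue tails limit deterministic approximation (Kuo et al., 2008) and learning from noisy random samples (Chen et al., 2023). Kunsch (2018) shows that $O(\varepsilon^{-2}d\log d)$ random linear functionals, which are not function values, suffice in certain periodic spaces. Sampling also solves dense constraint satisfaction approximately with linearly many queries (Yaroslavtsev, 2014). Our Monte Carlo step is in this tradition. The contribution here is the treatment of the unknown metric.

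**Lower bounds with exact values.** Kerger (2026) proves a near-quadratic lower bound for nonsmooth convex minimization. Dorn et al. (2026) analyze adaptive evaluations of random convex quadratics. Our lower bound concerns nonconvex problems at constant accuracy. It uses a truncated likelihood ratio for a spiked matrix, an idea that Simchowitz et al. (2018) applied to matrix-vector queries, together with a sparse parity construction of the kind introduced by Gallager (1962).

## 3 PRELIMINARIES

### 3.1 Problem Setup

Let $\mathcal X=[-1,1]^d$ with $d\ge2$. A positive semidefinite matrix $M$, called the *metric*, defines the kernel
$$k_M(x,y)=\exp\big(-\tfrac12(x-y)^\top M(x-y)\big)$$
and its reproducing kernel Hilbert space (RKHS) $\mathcal H_M$. For $R\ge1$, define
$$\mathcal F_d(R)=\Big\{f:\ \|f\|_{\mathcal H_M}\le1\text{ for some }M\succeq0\text{ with }\max_{x\in\mathcal X}x^\top Mx\le R^2\Big\}.$$
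For a diagonal metric with length-scales $\ell_i$, the condition on $M$ is $\sum_i\ell_i^{-2}\le R^2$.

An algorithm knows $d$, $R$ and $\varepsilon$, but not $M$. It observes exact values of $f$ at points of $\mathcal X$. Its choices are measurable functions of earlier responses and a random seed, and its budget applies to every response sequence. A point $\hat x\in\mathcal X$ is *$\varepsilon$-optimal* if $f(\hat x)\le\min_{\mathcal X}f+\varepsilon$.

### 3.2 Weighted Norms

For a power series $P(z)=\sum_\alpha a_\alpha z^\alpha$, write $P_j$ for its homogeneous part of degree $j$, and $P_{\le K}=\sum_{j\le K}P_j$. For positive weights $w\in\mathbb R^d$, define the Fock norm (Bargmann, 1961)
$$\|P\|_w^2=\sum_\alpha\alpha!\,|a_\alpha|^2w^{-\alpha}.$$

**Lemma 1 (Hidden weights).** *Let $f\in\mathcal F_d(R)$ have metric $M$, and write $f(x)=e^{-x^\top Mx/2}F(x)$. There is a matrix $D=\operatorname{diag}(w)$ with*
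$$M\preceq D,\qquad w_i\ge\frac1{4d},\qquad\sum_iw_i\le2R^2,\qquad\|F\|_w\le1.$$
*Both $F$ and $f$ extend to entire functions on $\mathbb C^d$, and*
$$|F(z)|\le e^{R^2\|z\|_\infty^2},\qquad|f(z)|\le e^{2R^2\|z\|_\infty^2}.\tag{1}$$

### 3.3 Taylor Terms from Real Evaluations

We will need Taylor polynomials of $f$ at complex arguments. A variant of the circle-averaging method of Lyness and Moler (1967) obtains them from feasible real points.

**Lemma 2 (Stencil).** *Given $z\in\mathbb C^d$, $K\ge1$ and $\tau>0$, there are $2K+1$ points of $\mathcal X$ whose function values determine $f_0(z),\dots,f_K(z)$ to within $\tau$, for every $f\in\mathcal F_d(R)$.*

Both lemmas are proved in Appendix A.

## 4 GLOBAL OPTIMIZATION FROM ONE HESSIAN

### 4.1 Sketching with Unknown Weights

A polynomial of bounded degree and bounded weighted norm can be learned uniformly at nearly linear cost, even if the weights are unknown. We call this procedure a *sketch*.

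**Proposition 1 (Sketch).** *Fix $K,B,R\ge1$ and $\eta>0$. Let $P$ be a complex polynomial of degree at most $K$, with $\|P\|_w\le B$ for some unknown positive $w$ satisfying $\sum_iw_i\le2R^2$. Suppose $P$ can be evaluated at complex points to any prescribed accuracy. A randomized algorithm makes $O_{K,B,R,\eta}(d\log^2d)$ such calls and, with probability at least $1-1/(2d)$, returns a function $\widehat P$ with finitely many values and $\sup_{\mathcal X}|\widehat P-P|\le\eta$.*

The proof is in Appendix B. It learns usable weights by repeated doubling, in the spirit of Clarkson (1995), and then applies Monte Carlo estimation.

Proposition 1 would apply to Taylor polynomials of $F$, but we can only evaluate $f$. The Gaussian factor is a real obstacle. For $M=D=I/d$, its Taylor term of degree $2j$ has norm of order $d^{j/2}$.

### 4.2 A Hessian Identifies the Metric

**Lemma 3 (Metric error bound).** *In the notation of Lemma 1, every $x_0\in\mathcal X$ with $f(x_0)\ne0$ satisfies*
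$$\Big\|D^{-1/2}\Big(M+\frac{\nabla^2f(x_0)}{f(x_0)}\Big)D^{-1/2}\Big\|_F\le\frac{C_R}{|f(x_0)|},$$
*where $C_R$ depends only on $R$.*

We therefore need an *anchor*, meaning a point where $|f|$ exceeds a dimension-free constant. Random points do not work, because $f$ may be polynomially small in $d$ on most of the cube. Searching with a sketch seems circular, since the sketch needs the metric.

The following identity breaks the circle. With $\mathrm i=\sqrt{-1}$, a quadratic form changes sign under $z\mapsto\mathrm iz$, so
$$\Phi(z):=f(z)f(\mathrm iz)=F(z)F(\mathrm iz).\tag{2}$$
The unknown Gaussian factor cancels exactly, and $\Phi$ can be sketched. The same product appears in proofs of Beurling's uncertainty principle (Hörmander, 1991).

**Lemma 4 (Anchor).** *For $R\ge1$ and $\eta\in(0,1)$, there is $c_0=c_0(R,\eta)>0$ such that, in every dimension, each $f\in\mathcal F_d(R)$ with $\max_{\mathcal X}|f|\ge\eta$ satisfies $\max_{\mathcal X/2}|\Phi|\ge c_0$.*

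### 4.3 The Algorithm

**Algorithm 1.** *Inputs:* $d,R,\varepsilon$. Set $\eta=\varepsilon/3$, $c_0=c_0(R,\eta)$ and $c_1=c_0e^{-2R^2}/2$.

1. Sketch a Taylor polynomial of $\Phi$ to obtain $\widehat\Phi$ within $c_0/4$ of $\Phi$ on $\mathcal X$.
2. Let $x_0$ maximize $|\widehat\Phi|$ on $\mathcal X/2$. If $|f(x_0)|<c_1$, return $\hat f=0$ and $\hat x=0$.
3. For a small $h>0$ and all $i\le j$, compute
$$\widehat M_{ij}=\widehat M_{ji}=-\frac{f(x_0+he_i+he_j)-f(x_0+he_i)-f(x_0+he_j)+f(x_0)}{h^2f(x_0)}.$$
4. Sketch a Taylor polynomial of $\Psi(z)=e^{z^\top\widehat Mz/2}f(z)$ to obtain $\widehat\Psi$.
5. Return $\hat f(x)=e^{-x^\top\widehat Mx/2}\operatorname{Re}\widehat\Psi(x)$ and a point $\hat x\in\mathcal X$ with $\hat f(\hat x)\le\inf_{\mathcal X}\hat f+\eta$.

### 4.4 Implementation Details

**Parameters.** The Taylor degrees and sketch accuracies depend only on $R$ and $\varepsilon$. They are specified in Appendix C. We make no attempt to optimize the resulting constants.

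**Known sparsity.** Suppose the upper triangle of $M$ is known to vanish outside a set $S$ of pairs $i\le j$. Step 3 then measures only those entries and sets the others to zero.

**Computation.** Steps 2 and 5 use exhaustive search. Polynomial time should not be expected. If $M$ is the Laplacian of a graph divided by four times its number of edges, minimizing $k_M(\cdot,0)$ to a small constant accuracy approximates Max-Cut, which is NP-hard (Håstad, 2001).

### 4.5 Theoretical Analysis

**Theorem 1 (One Hessian suffices).** *For $R\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(R,\varepsilon)$ with the following property. For every $d\ge2$, Algorithm 1 uses at most*
$$\frac{(d+1)(d+2)}2+Cd\log^2d$$
*exact evaluations in $\mathcal X$. For every $f\in\mathcal F_d(R)$, with probability at least $1-1/d$, the point $\hat x$ is $\varepsilon$-optimal and $\sup_{\mathcal X}|\hat f-f|\le\varepsilon$.*

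*If $M$ has a known sparsity pattern $S$, the first term can be replaced by $1+d+|S|$. In particular, an unknown diagonal metric requires only $O_{R,\varepsilon}(d\log^2d)$ evaluations.*

The proofs of Lemmas 3 and 4 and of Theorem 1 are in Appendix C.

## 5 LOWER BOUNDS

### 5.1 The Quadratic Cost Is Necessary

**Theorem 2 (Lower bounds).** *Let $R\ge1$.*

*(a) There are absolute constants $c,\varepsilon_0>0$ such that, for all sufficiently large $d$, the following holds. For every adaptive randomized algorithm using at most $cd^2$ exact evaluations, there is $f\in\mathcal F_d(R)$ on which its output is $\varepsilon_0$-optimal with probability at most $e^{-cd}$.*

*(b) Fix $\varepsilon\in(0,1/800)$ and let $d$ be sufficiently large. An algorithm that achieves $\sup_{\mathcal X}|\hat f-f|\le\varepsilon$ with probability at least $1/2$ for every $f\in\mathcal F_d(R)$ needs more than $(1/2-400\varepsilon)d^2$ exact evaluations.*

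*Both statements hold already for objectives of the form $f=k_M(\cdot,0)$.*

Thus, for fixed $R\ge1$ and $\varepsilon\le\varepsilon_0$, global optimization over $\mathcal F_d(R)$ has randomized evaluation complexity $\Theta(d^2)$. No embedding strategy, random or learned, improves this order on the whole class.

Part (a) does not follow from counting parameters, because an optimizer need not learn $M$. For example, power iteration approximately maximizes a convex quadratic form on a ball without reading the whole matrix. On the cube, we use a known part of $M$ to confine good points to the neighborhood of a small code. One codeword is favored by a spike that is strong enough to decide the optimum but too weak to locate with $cd^2$ measurements. The proof is in Appendix D.

### 5.2 The Role of the Assumptions

The next statements follow from standard arguments (Kuo et al., 2008; Huang et al., 2021; Mayer et al., 2015). We include them to mark the scope of Theorem 1.

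**Proposition 2.** *Take $R=1$ and $d$ large, and require an $\varepsilon$-optimal output with probability at least $1/2$.*

*(a) For the known metric $I/d$ and $\varepsilon=0.1$, $\Omega(d)$ evaluations are necessary.*

*(b) For each integer $j\ge1$, there is $\varepsilon>0$ such that, for the known metric $I/d$, deterministic algorithms need $\Omega_j(d^j)$ evaluations. Under independent Gaussian noise of variance $\sigma^2$, randomized algorithms need $\Omega_j(\sigma^2d^j)$.*

*(c) If the SE kernel is replaced by a Matérn kernel of fixed smoothness with unknown metric, there is $\varepsilon>0$ for which $e^{\Omega(d)}$ exact evaluations are necessary.*

## 6 CONCLUSIONS

For exact evaluations, an SE kernel with unknown metric, fixed radius and sufficiently small fixed accuracy, global optimization has the same order of cost as one finite-difference Newton step. The quadratic term comes from the unknown off-diagonal part of the metric. Unknown axis-aligned length-scales leave the cost nearly linear in $d$.

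Several questions remain. We have proved that the constant $1/2$ is sharp for surrogate learning as $\varepsilon\to0$, but not for optimization. We have not determined the best dependence on $R$ and $\varepsilon$. It would also be useful to test whether the Hessians already estimated by local BO methods improve kernel fitting in practice, as Lemma 3 suggests.

# Supplementary Material

## A WEIGHTED NORMS AND STENCILS

### A.1 Basic Identities

Let $Z_w$ have independent circular complex Gaussian coordinates with $\mathbb E|Z_{w,i}|^2=1/w_i$. Distinct monomials are orthogonal under this law, and $\|P\|_w^2=\mathbb E|P(Z_w)|^2$.

With $r=\sum_iw_i|z_i|^2$, Cauchy–Schwarz gives
$$|P(z)|^2\le e^r\|P\|_w^2,\qquad|P_j(z)|^2\le\frac{r^j}{j!}\|P_j\|_w^2.\tag{A.1}$$
Comparing coefficients gives
$$\sum_i\frac{\|\partial_iP_j\|_w^2}{w_i}=j\|P_j\|_w^2.\tag{A.2}$$

For polynomials $P,Q$ with coefficients $a_\alpha,b_\beta$, Cauchy–Schwarz and the identity $\sum_{\alpha+\beta=\gamma}\gamma!/(\alpha!\beta!)=2^{|\gamma|}$ imply
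$$\gamma!\Big|\sum_{\alpha+\beta=\gamma}a_\alpha b_\beta\Big|^2\le2^{|\gamma|}\sum_{\alpha+\beta=\gamma}\alpha!\beta!|a_\alpha|^2|b_\beta|^2.$$
Multiplying by $w^{-\gamma}$ and summing yields
$$\|PQ\|_w^2\le2^{\deg P+\deg Q}\|P\|_w^2\|Q\|_w^2.\tag{A.3}$$

Finally, suppose $G$ is entire and $|G(z)|\le e^{A\|z\|_\infty^2}$. Cauchy's estimate for $t\mapsto G(tx)$ on $|t|=2$ gives
$$\sup_{\mathcal X}|G-G_{\le K}|\le e^{4A}2^{-K}.\tag{A.4}$$

### A.2 Proof of Lemma 1

The $\pi/2$ theorem (Nesterov, 1998) states that, for $M\succeq0$,
$$\max\{\langle M,Y\rangle:Y\succeq0,\ Y_{ii}=1\}\le\frac\pi2\max_{x\in\{\pm1\}^d}x^\top Mx.$$
By semidefinite duality, the left side is the least trace of a diagonal matrix dominating $M$. Add $I/(4d)$ to such a matrix and call the result $D$. Its trace is at most $\pi R^2/2+1/4\le2R^2$.

Since $k_M(x,y)=e^{-x^\top Mx/2}e^{x^\top My}e^{-y^\top My/2}$, the function $F$ lies in the unit ball of the RKHS of $e^{x^\top My}$. The difference
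$$e^{x^\top Dy}-e^{x^\top My}=e^{x^\top My}\big(e^{x^\top(D-M)y}-1\big)$$
is a positive semidefinite kernel by the Schur product theorem. Hence $F$ also lies in the unit ball for $e^{x^\top Dy}=\sum_\alpha w^\alpha x^\alpha y^\alpha/\alpha!$, whose RKHS norm is $\|\cdot\|_w$.

The entire extension and (1) follow from (A.1) and $|z^\top Mz|\le z^*Mz\le2R^2\|z\|_\infty^2$. ∎

### A.3 Proof of Lemma 2

Let $\omega=e^{2\pi\mathrm i/(2K+1)}$ and $x_l=h(\omega^lz+\omega^{-l}\bar z)$ for $0\le l\le2K$. These points are real and lie in $\mathcal X$ for small $h$. For $j\le K$, set
$$b_j=\frac{h^{-j}}{2K+1}\sum_l\omega^{-jl}f(x_l).$$

The expression $f_r(\zeta z+\zeta^{-1}\bar z)$ is a Laurent polynomial in $\zeta$ with exponents in $[-r,r]$. Its coefficient of $\zeta^r$ is $f_r(z)$. If $r\le j$, each such exponent $a$ satisfies $0\le j-a\le2K$, so it survives the average only when $a=r=j$.

By (1) and Cauchy's estimate, $|f_r(x)|\le e^{2R^2}\|x\|_\infty^r$. Therefore
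$$|b_j-f_j(z)|\le e^{2R^2}h^{-j}\sum_{r>j}(2h\|z\|_\infty)^r.$$
This tends to zero with $h$, uniformly over $\mathcal F_d(R)$. ∎

## B PROOF OF THE SKETCHING GUARANTEE

We use the median-of-means estimator (Nemirovsky and Yudin, 1983). For a random variable of variance at most $V$, it estimates the mean to within $a$, with failure probability at most $\beta\le1/2$, from $O((1+V/a^2)\log(1/\beta))$ samples. Changing each sample by at most $\tau$ changes the estimate by at most $\tau$. Real and imaginary parts are treated separately.

Divide $w$ by $2R^2$ and $P$ by $B(2R^2)^{K/2}$, and rescale $\eta$ accordingly. We may then assume $\sum_iw_i\le1$ and $\|P\|_w\le1$. By (A.1), $|P(z)|\le e^{\|z\|_2^2/2}$. The oracle accuracy can therefore be chosen to make the error in every sample below as small as desired.

**Step (i): estimating influences.** Write $P=\sum a_\alpha z^\alpha$. For a positive probability vector $u$, define
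$$V=\|P\|_u^2,\qquad J_i=\big\|P-P|_{z_i=0}\big\|_u^2.$$
The quantity $J_i$ is the contribution to $V$ from monomials involving $z_i$, so $\sum_iJ_i\le KV$.

For any $Q$ of degree at most $K$, (A.3) gives $\mathbb E|Q(Z_u)|^4\le4^K\|Q\|_u^4$. Thus $O_K(d\log d)$ calls produce estimates satisfying
$$|\widehat V-V|\le\frac V4+\frac1{8d},\qquad|\widehat J_i-J_i|\le\frac{J_i}4+\frac1{8d}\quad\text{for all }i.\tag{B.1}$$
We use at most $1+\lceil17K\ln d\rceil$ rounds of estimation, each with fresh samples. Choose the constants so that (B.1) holds in all rounds with probability at least $1-1/(4d)$, and assume this event.

**Step (ii): learning weights.** Set $L=768K^2$ and start from $u_i=1/d$. In each round, stop if $\widehat V\le4L^K$. Otherwise, double every $u_i$ with
$$\widehat J_i\ge48K^2u_i\widehat V,$$
and renormalize $u$ to have sum one. If the stopping test is met, then $V\le6L^K$.

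Consider a round that does not stop. By (B.1), $V\ge2L^K$ and $V/2\le\widehat V\le3V/2$. The total mass added by doubling is at most
$$\frac{5KV/4+1/8}{24K^2V}\le\frac1{16K}.$$

Define a probability distribution on monomials by $p_\alpha=\alpha!|a_\alpha|^2u^{-\alpha}/V$. Then
$$\sum_\alpha p_\alpha(u/w)^\alpha=\frac{\|P\|_w^2}{V}\le\frac1{2L^K}.$$
Call coordinate $i$ *light* if $u_i<w_i/L$. A monomial involving no light coordinate has $(u/w)^\alpha\ge L^{-K}$. By Markov's inequality, the monomials involving a light coordinate have probability at least $1/2$.

An undoubled coordinate satisfies $J_i\le96K^2u_iV+1/(6d)$. The light coordinates have total $u$-mass at most $1/L$. Hence the monomials involving an undoubled light coordinate have probability at most
$$\frac{96K^2}L+\frac1{6V}\le\frac14.$$
It follows that the monomials involving a doubled coordinate have probability at least $1/4$.

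Doubling therefore multiplies $V$ by at most $7/8$. Renormalization multiplies it by at most $(1+1/(16K))^K\le e^{1/16}$. The combined factor is below $0.94$. Initially $V\le d^K$, because $w_i\le1$. Since $0.94^{17}<e^{-1}$, the stopping test is met within the allotted rounds. This stage costs $O_K(d\log^2d)$ calls.

**Step (iii): uniform estimation.** With the final weights $u$, define, for $x\in\mathcal X$,
$$Q_x(z)=\sum_{|\alpha|\le K}\frac{u^\alpha x^\alpha z^\alpha}{\alpha!}.$$
Then $\|Q_x\|_u^2\le e$. Orthogonality and (A.3) give
$$\mathbb E\big[P(Z_u)\overline{Q_x(Z_u)}\big]=P(x),\qquad\mathbb E\big|P(Z_u)Q_x(Z_u)\big|^2\le6e(4L)^K.$$

By Cauchy–Schwarz, (A.1) and (A.2), every $x\in\mathcal X$ satisfies
$$\sum_i|\partial_iP(x)|\le\Big(\sum_i\frac{|\partial_iP(x)|^2}{w_i}\Big)^{1/2}\le\sqrt{eK}.$$
So there is a product grid with $e^{O_{K,\eta}(d)}$ points such that rounding to the grid changes $P$ by at most $\eta/2$.

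The same samples $P(Z_u)$ serve all grid points. Median-of-means and a union bound show that $O_{K,\eta}(d)$ fresh samples estimate every grid value to within $\eta/2$, with failure probability at most $1/(4d)$. Define $\widehat P$ by rounding to the grid. This proves Proposition 1. ∎

## C PROOF OF THE UPPER BOUND

### C.1 Proof of Lemma 3

Put $b=Mx_0$. Differentiating $f=e^{-x^\top Mx/2}F$ twice at $x_0$ gives
$$M+\frac{\nabla^2f}{f}=bb^\top+\frac{\nabla^2F-b\nabla F^\top-\nabla F\,b^\top}{F}.$$
Since $M\preceq D$, we have $MD^{-1}M\preceq M$, and hence $\|D^{-1/2}b\|_2\le R$.

Applying (A.1) and (A.2) to each homogeneous part yields
$$\|D^{-1/2}\nabla F(x_0)\|_2\le\sum_{j\ge1}\sqrt{\frac{j(2R^2)^{j-1}}{(j-1)!}},$$
$$\|D^{-1/2}\nabla^2F(x_0)D^{-1/2}\|_F\le\sum_{j\ge2}\sqrt{\frac{j(j-1)(2R^2)^{j-2}}{(j-2)!}}.$$
Both series converge. The claim follows from $|F(x_0)|\ge|f(x_0)|$ and $|f(x_0)|\le1$. ∎

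### C.2 Proof of Lemma 4

Consider the entire functions $\varphi$ of one variable satisfying $|\varphi(t)|\le e^{2R^2|t|^2}$ and $|\varphi(1)|\ge\eta$. By Montel's theorem, they form a compact set under locally uniform convergence.

The functional $\varphi\mapsto\max_{0\le t\le1/2}|\varphi(t)\varphi(\mathrm it)|$ is continuous. It is positive on this set, because a product of two nonzero entire functions cannot vanish on an interval. Let $c_0>0$ be its minimum.

If $x\in\mathcal X$ and $|f(x)|\ge\eta$, then $\varphi(t)=f(tx)$ belongs to the set by (1). Hence $|\Phi(tx)|\ge c_0$ for some $t\in[0,1/2]$. ∎

### C.3 Proof of Theorem 1

All constants in this proof depend only on $R$ and $\varepsilon$.

**Step (i): the anchor.** By (1) and (2), $|\Phi(z)|\le e^{2R^2\|z\|_\infty^2}$. Using (A.4), choose $K_1$ so that $\Phi_{\le K_1}$ is within $c_0/8$ of $\Phi$ on $\mathcal X$.

This polynomial is a truncation of $F_{\le K_1}(z)F_{\le K_1}(\mathrm iz)$. Truncation does not increase the weighted norm, so (A.3) gives $\|\Phi_{\le K_1}\|_w\le2^{K_1}$. We also have
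$$\Phi_{\le K_1}(z)=\sum_{a+b\le K_1}\mathrm i^bf_a(z)f_b(z).$$
Lemma 2 evaluates this expression to any prescribed accuracy from $2K_1+1$ function values. Proposition 1, with accuracy $c_0/8$, therefore implements step 1 of the algorithm at cost $O(d\log^2d)$.

Assume this sketch succeeds. If $\max_{\mathcal X}|f|\ge\eta$, Lemma 4 gives $|\Phi(x_0)|\ge c_0/2$, and (1) then gives $|f(x_0)|\ge c_1$. So the algorithm returns in step 2 only if $\max_{\mathcal X}|f|<\eta$, in which case both outputs are valid. From now on, assume $|f(x_0)|\ge c_1$.

**Step (ii): the Hessian.** The stencil has $1+d+d(d+1)/2=(d+1)(d+2)/2$ points, all in $\mathcal X$ when $h\le1/4$. By (1) and Cauchy's estimates, the third partial derivatives of $f$ are uniformly bounded on $\mathcal X$. We can therefore choose $h$, independently of $f$, so that each entry of $\widehat M$ is within $d^{-2}$ of the corresponding entry of $-\nabla^2f(x_0)/f(x_0)$.

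Since $w_i\ge1/(4d)$, Lemma 3 gives
$$\|D^{-1/2}(\widehat M-M)D^{-1/2}\|_F\le C_R/c_1+4=:C_2.\tag{C.1}$$
Setting entries of $\widehat M$ to zero where $M$ is known to vanish can only decrease the left side. With a sparsity pattern $S$, at most $1+d+|S|$ points are needed.

**Step (iii): the surrogate.** Let $\Delta(z)=z^\top(\widehat M-M)z/2$. Comparing coefficients in (C.1) gives $\|\Delta\|_w\le C_2/\sqrt2$. By (A.1),
$$|\Delta(z)|\le C_3\|z\|_\infty^2,\qquad C_3=R^2C_2.$$
Thus $\Psi=Fe^\Delta$ satisfies $|\Psi(z)|\le e^{(R^2+C_3)\|z\|_\infty^2}$. By (A.4), there is a constant $K_2$ such that $\Psi_{\le K_2}$ is within $\eta e^{-C_3}/2$ of $\Psi$ on $\mathcal X$.

The polynomial $\Psi_{\le K_2}$ is a truncation of $F_{\le K_2}\sum_{b\le K_2}\Delta^b/b!$. Repeated use of (A.3) bounds its weighted norm by a constant. Lemma 2 evaluates it to any accuracy through
$$\Psi_{\le K_2}(z)=\sum_{a+2b\le K_2}f_a(z)\frac{(z^\top\widehat Mz/2)^b}{b!}.$$
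A second use of Proposition 1, with fresh randomness, gives $\sup_{\mathcal X}|\widehat\Psi-\Psi|\le\eta e^{-C_3}$ at cost $O(d\log^2d)$.

On $\mathcal X$ we have $e^{-x^\top\widehat Mx/2}=e^{-x^\top Mx/2-\Delta(x)}\le e^{C_3}$. Hence $\sup_{\mathcal X}|\hat f-f|\le\eta$, and $\hat x$ is $3\eta$-optimal. The two sketches together fail with probability at most $1/d$. ∎

## D PROOFS OF THE LOWER BOUNDS

We first construct a small code whose random codewords have high-order independence. We then bound how much of a codeword's rank-one matrix lies in any fixed measurement space. A change of measure extends this bound to adaptive measurements.

Symmetric matrices carry the Frobenius inner product. A standard Gaussian element $W$ of the $N\times N$ symmetric matrices satisfies $\mathbb E\lambda_{\max}(W)\le\sqrt{2N}$. By Gaussian concentration, $\|W\|_{\rm op}\le2\sqrt N$ with probability $1-e^{-\Omega(N)}$.

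### D.1 Auxiliary Lemmas

**Lemma 5 (Code).** *For each $\kappa\in(0,1)$, there is $\delta>0$ with the following property. For every $N$, with $m=\lceil\kappa N\rceil$, there are triples $(a_i,b_i,c_i)\in[m]^3$, $i\le N$, such that for uniform $s\in\{\pm1\}^m$, any at most $\delta N$ of the signs*
$$v_i(s)=s_{a_i}s_{b_i}s_{c_i}$$
*are independent and uniform.*

*Proof.* Choose all indices independently and uniformly. A product of $j\ge1$ of the signs has mean zero over $s$ unless its $3j$ indices can be matched into equal pairs. The latter event has probability at most $(3j/m)^{3j/2}$. A union bound over all sets of size at most $\delta N$ gives
$$\sum_{1\le j\le\delta N}\Big(\frac{eN}j\Big)^j\Big(\frac{3j}{\kappa N}\Big)^{3j/2}\le\sum_{j\ge1}\big(e(3/\kappa)^{3/2}\sqrt\delta\big)^j<1$$
for small $\delta$. So for some choice of triples, all these products have mean zero. This is equivalent to the stated independence. ∎

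**Lemma 6 (Fixed measurements).** *There is an absolute constant $C_0\ge1$ such that, for uniform $v\in\{\pm1\}^N$, every rank-$r$ orthogonal projection $\Pi$ on symmetric matrices, and $1\le p\le N$,*
$$\big(\mathbb E\|\Pi(vv^\top/N)\|_F^p\big)^{1/p}\le C_0\Big(\frac{\sqrt r}N+\sqrt{\frac pN}\Big).$$

*Proof.* Write $v=\operatorname{sign}(g)$ with $g\sim\mathcal N(0,I_N)$. Then
$$\mathbb E[gg^\top\mid v]=\tfrac2\pi vv^\top+(1-\tfrac2\pi)I.$$
By Jensen's inequality and $\|I\|_F=\sqrt N$, it suffices to prove the bound for $g$ in place of $v$.

Write $g=\|g\|_2\theta$, where $\theta$ is uniform on the sphere and independent of $\|g\|_2$. For symmetric $B$, we have $\mathbb E(g^\top Bg)^2=(\operatorname{tr}B)^2+2\|B\|_F^2$. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\Pi(gg^\top)\|_F^2\le N+2r$. Hence
$$\mathbb E\|\Pi(\theta\theta^\top)\|_F^2\le(N+2r)/N^2.$$

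The map $\theta\mapsto\|\Pi(\theta\theta^\top)\|_F$ is $2$-Lipschitz. By concentration on the sphere, its $L^p$ norm exceeds its mean by $O(\sqrt{p/N})$. Finally, $\|g\|_2^2$ has $L^p$ norm $O(N)$ for $p\le N$. ∎

### D.2 Proof of Theorem 2(a)

Choose absolute constants in the following order:

1. Set $\lambda=1/(4eC_0)$.
2. Choose $\kappa\in(0,1)$ with $\kappa\ln(2e/\kappa)\le\lambda^2/256$.
3. Take $\delta$ from Lemma 5, reduced so that $2eC_0\sqrt\delta\le1/4$.

Let
$$N=\lfloor d/4\rfloor,\qquad p=2\lfloor\delta N/4\rfloor,\qquad\rho=2eC_0\sqrt{p/N}\le\tfrac14.$$
Consider an algorithm with budget $n\le pN-1$. This allows $n=cd^2$ for a small absolute $c$.

**Step (i): the instance.** Split $3N+m\le d$ of the coordinates into blocks $y,t,t'\in[-1,1]^N$ and $s\in[-1,1]^m$. The remaining coordinates are unused. With the triples from Lemma 5, define
$$\ell_i(x)=y_i+s_{a_i}+s_{b_i}+s_{c_i}-2t_i-2t_i',$$
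$$q_0(x)=\frac1N\sum_i\Big[12\big(y_i^2+s_{a_i}^2+s_{b_i}^2+s_{c_i}^2+t_i^2+t_i'^2\big)-\ell_i(x)^2\Big].$$
By Cauchy–Schwarz, $q_0$ is positive semidefinite, and $q_0\le72$ on $\mathcal X$.

At a vertex, $q_0=72-N^{-1}\sum_i\ell_i^2$. If $y_i=v_i(s)$, the first four terms of $\ell_i$ sum to $0$ or $\pm4$, so suitable signs $t_i,t_i'$ give $\ell_i=0$. Otherwise they sum to $\pm2$, and $\ell_i^2\ge4$.

Let $v$ be the codeword of a uniform random element of $\{\pm1\}^m$, and put $T=vv^\top/N$. Let $W$ be an independent standard Gaussian symmetric matrix. Set
$$Y=W+\lambda\sqrt N\,T,\qquad q(x)=q_0(x)+\kappa\Big(\frac{3\|y\|_2^2}N+\frac{y^\top Yy}{N^{3/2}}\Big),\qquad f=e^{-q/156}.$$

Let $\mathcal C$ be the set of sign vectors within Hamming distance $\kappa N$ of a codeword. Then
$$|\mathcal C|\le2^m(e/\kappa)^{\kappa N}\le2e^{\lambda^2N/256}.$$
For a sign vector $y$, the variable $y^\top Wy/N^{3/2}$ has law $\mathcal N(0,1/N)$. By a union bound, the event
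$$\mathcal G=\Big\{\|W\|_{\rm op}\le2\sqrt N,\quad\max_{y\in\mathcal C}\frac{|y^\top Wy|}{N^{3/2}}\le\frac\lambda8\Big\}$$
has probability $1-o(1)$.

On $\mathcal G$, the form $q$ is positive semidefinite and at most $78$ on $\mathcal X$. Defining $M$ by $x^\top Mx=q(x)/78$ gives $f=k_M(\cdot,0)\in\mathcal F_d(1)$.

**Step (ii): the codeword stays hidden.** Fix the algorithm's seed. Each evaluation reveals one linear measurement $\langle Y,yy^\top\rangle$. Count the $y$-block $\hat y$ of the output as measurement $n+1$.

Orthonormalize the measurement matrices to obtain $B_1,\dots,B_{n+1}$, inserting a new direction whenever a measurement is redundant. Let $\Pi_j$ project onto the span of the first $j$ matrices, and let $\xi_j=\langle Y,B_j\rangle$. Each $B_j$ is determined by $\xi_1,\dots,\xi_{j-1}$.

Let $\mathbb P$ be the law above. Let $\mathbb P_0$ be the law in which $Y=W$ and $v$ is drawn independently. Given $v$ and the past, $\xi_j$ is standard normal under $\mathbb P_0$. Under $\mathbb P$, it has variance one and mean $\mu_j=\lambda\sqrt N\langle T,B_j\rangle$.

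Let $\tau$ be the first $j$ with $\|\Pi_jT\|_F>\rho$, and set $\tau=\infty$ if there is none. Under $\mathbb P_0$, the projection $\Pi_{n+1}$ is independent of $v$. Because $p$ is even, $\|\Pi_{n+1}T\|_F^p$ is a polynomial in $v$ of degree at most $2p\le\delta N$. By Lemma 5, its expectation is the same as for independent signs. Lemma 6, the bound $n+1\le pN$ and Markov's inequality give
$$\mathbb P_0(\tau<\infty)\le e^{-p}.$$

Define the stopped likelihood ratio
$$\Lambda=\exp\Big(\sum_{j\le n+1,\ j<\tau}\big(\mu_j\xi_j-\mu_j^2/2\big)\Big).$$
The events $\{j<\tau\}$ and $\{\tau=j\}$ are determined by $v$ and $\xi_1,\dots,\xi_{j-1}$. Hence $\mathbb P(\tau<\infty)=\mathbb E_0[\Lambda\mathbf 1_{\tau<\infty}]$.

The sum of the $\mu_j^2$ appearing in $\Lambda$ is at most $\lambda^2N\rho^2=p/4$. The exponential of the corresponding sum of $2\mu_j\xi_j-2\mu_j^2$ has mean one under $\mathbb P_0$. Therefore $\mathbb E_0\Lambda^2\le e^{p/4}$, and Cauchy–Schwarz gives
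$$\mathbb P(\tau<\infty)\le e^{-3p/8}.$$

When $\tau=\infty$, the fact that $\hat y\hat y^\top$ lies in the range of $\Pi_{n+1}$ implies
$$\frac{\langle v,\hat y\rangle^2}{N^2}=\frac{\langle\Pi_{n+1}T,\hat y\hat y^\top\rangle}{N}\le\rho\le\frac14.\tag{D.1}$$

**Step (iii): missing the codeword is costly.** Work on $\mathcal G$, and write
$$q=q_W+\kappa\lambda\langle v,y\rangle^2/N^2,$$
where $q_W$ uses $W$ in place of $Y$. The form $q_W$ is convex, so its maximum on $\mathcal X$ is attained at a vertex. There are two cases.

- If $y\notin\mathcal C$, then $q_0\le72-4\kappa$, so $q_W\le72+\kappa$.
- If $y\in\mathcal C$, then $q_W\le72+3\kappa+\kappa\lambda/8$.

Thus (D.1) implies $q(\hat x)\le72+3\kappa+3\kappa\lambda/8$. On the other hand, there is a vertex with $y=v$ and $q_0=72$, and at that vertex $q\ge72+3\kappa+7\kappa\lambda/8$.

The gap in $q$ is at least $\kappa\lambda/2$. On $[0,78]$, the function $a\mapsto e^{-a/156}$ has derivative at most $-1/258$. So $\hat x$ is not $\varepsilon_0$-optimal for $\varepsilon_0=\kappa\lambda/600$.

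Averaging over the seed, the probability that $\mathcal G$ holds and the algorithm succeeds is at most $e^{-3p/8}$. Since $\mathbb P(\mathcal G)\ge1/2$, some admissible instance has success probability at most $2e^{-3p/8}$. This is at most $e^{-cd}$ after reducing $c$. ∎

### D.3 Proof of Theorem 2(b)

Put $\gamma=400\varepsilon$ and suppose $n\le(1/2-\gamma)d^2$. For a standard Gaussian symmetric $d\times d$ matrix $W$, let
$$M_W=\frac{2I+W/\sqrt d}{4d},\qquad f_W(x)=e^{-x^\top M_Wx/2}.$$
When $\|W\|_{\rm op}\le2\sqrt d$, we have $0\preceq M_W\preceq I/d$, so $f_W\in\mathcal F_d(1)$.

Each evaluation is a linear measurement of $W$. Given the seed and the responses, $W$ is a standard Gaussian on an affine space of dimension at least $\gamma d^2$. Let $W'$ be a conditionally independent copy, and put $E=W-W'$. With probability $1-o(1)$, both matrices have operator norm at most $2\sqrt d$ and $\|E\|_F^2\ge\gamma d^2$.

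On this event, Khintchine's inequality applied to the rows $E_i$ gives
$$\max_{x,y\in\mathcal X}x^\top Ey\ge\frac1{\sqrt2}\sum_i\|E_i\|_2\ge\frac{\|E\|_F^2}{\sqrt2\|E\|_{\rm op}}\ge\frac{\gamma d^{3/2}}6.$$
By polarization at $(x\pm y)/2$, some $x\in\mathcal X$ has $|x^\top Ex|\ge\gamma d^{3/2}/12$. At that point,
$$|f_W(x)-f_{W'}(x)|\ge\frac{e^{-1/2}}2\cdot\frac\gamma{48}>2\varepsilon.$$

If the algorithm had the claimed guarantee, conditional independence and Jensen's inequality would make its output $\varepsilon$-accurate for both functions with probability at least $1/4-o(1)$. This is a contradiction. ∎

### D.4 Proof of Proposition 2

**(a)** Let $f(x)=e^{-\|x\|_2^2/(2d)}\langle a,x\rangle/\sqrt d$, with $a$ uniform on the unit sphere. It has norm one, and $\min f\le-e^{-1/2}\|a\|_1/\sqrt d\le-0.4$ with probability $1-o(1)$. Let $\Pi$ project onto the span of the queries and the output. Rotational invariance gives $\mathbb E\|\Pi a\|_2^2\le(n+1)/d$, even for adaptive queries. Since $|f(\hat x)|\le\|\Pi a\|_2$, Markov's inequality forces $n=\Omega(d)$.

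**(b)** The functions $e^{-\|x\|_2^2/(2d)}d^{-j/2}\prod_{i\in S}x_i$ with $|S|=j$ are orthonormal in the RKHS. Run a deterministic algorithm on the zero function. Within their span, the functions vanishing at its queries and output form a subspace of dimension $r\ge\binom dj-n-1$. For an orthonormal basis of this subspace, the sum of squared values at a uniform vertex has mean $r/(ed^j)$. Hence some unit-norm member has minimum at most $-\sqrt{r/(ed^j)}$. The algorithm cannot distinguish it from zero, which proves the deterministic bound.

For noisy evaluations, let
$$f_v(x)=-e^{-\|x\|_2^2/(2d)}\frac{(\langle v,x\rangle/d)^j}{\sqrt{j!}},$$
where $v$ is a uniform sign vector. This function has norm one and minimum at most $-(e\,j!)^{-1/2}$. For each $x\in\mathcal X$, we have $\mathbb E_vf_v(x)^2=O_j(d^{-j})$. Thus an output produced under the zero function is near-optimal for $f_v$ with probability $o(1)$. The Kullback–Leibler divergence of the response law under zero relative to that under $f_v$ has mean $O_j(nd^{-j}/\sigma^2)$. Pinsker's inequality forces $n=\Omega_j(\sigma^2d^j)$.

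**(c)** The one-dimensional Matérn RKHS is a Sobolev space. It contains a unit-norm function $\psi$ supported in $(1/2,3/2)$ with $\psi(1)<0$. For a sign vector $v$, the function $\psi(\langle v,x\rangle/d)$ lies in the unit ball for the metric $vv^\top/d^2$, in which $\mathcal X$ has radius one. By Hoeffding's inequality, it is nonzero at a fixed $x\in\mathcal X$ with probability at most $e^{-d/8}$ over uniform $v$. Following the algorithm's run on zero responses, its success probability for $\varepsilon<|\psi(1)|$ is at most $(n+1)e^{-d/8}$. ∎
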